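# Base-Stock and List-Price Policies with Reference Price Effects: Exact Limits on Loss Aversion

Claude

*Autonomous unpublished manuscript*

We study the finite-horizon inventory and pricing model of Chen, Hu, Shum and Zhang (2016), in which customers are loss averse and demand is piecewise linear with independent additive noise. They prove that a base-stock policy is optimal when loss aversion is bounded. We show that no bound is needed if the noise is identically distributed: a base-stock policy is then always optimal, and the price never exceeds the list price. For noise that varies over time, we give an explicit condition that is necessary and sufficient for a base-stock policy to be optimal in every instance. It is strictly weaker than the known conditions whenever profits are discounted. We also find the exact range of loss aversion in which a base-stock policy whose price decreases with inventory is optimal in every instance. This range is half of the one previously stated, which a two-period example shows to be too large.

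## 1. Introduction

The basic structural result on joint inventory and pricing control is the optimality of a *base-stock list-price* policy (Federgruen and Heching 1999). Below a critical inventory level, the firm orders up to that level and charges a list price. Above it, the firm orders nothing and gives a discount that grows with its stock. The analysis is harder when customers compare the price with a *reference price* formed from past prices, and harder still when they are *loss averse*, so that a surcharge moves demand more than an equal discount does. Revenue is then neither smooth nor jointly concave. Popescu and Wu (2007) study the resulting pricing problem without inventory.

Several papers add stochastic inventory. Gimpl-Heersink (2008) obtains results mainly for short horizons and loss neutral customers. Güler et al. (2015) separate the safety stock from the pricing decision, and prove that a state-dependent order-up-to policy is optimal when both demand and revenue net of production cost are concave. The closest work is Chen et al. (2016), who restore concavity by subtracting a quadratic function of the reference price from the profit-to-go. Let $\eta^-$ and $\eta^+$ be the sensitivities of demand to losses and gains, $A$ the price sensitivity and $\alpha$ the memory factor. They prove that a base-stock policy is optimal if

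$$\eta^- -\eta^+\le 2A(1-\alpha), \tag{1}$$

and remark that a weaker bound suffices. They also state that under (1) the optimal price decreases with inventory. This leaves three questions. Is a bound on loss aversion needed at all? If so, what is the right one? Does the same bound govern ordering and pricing?

We answer all three. For general independent noise we find the exact condition for base-stock optimality (Theorem 1). For identically distributed noise, and somewhat more generally, we remove the bound altogether and show that excess inventory never pushes the price above the list price (Theorem 2). The main tool is that total revenue is concave in the *squared* profit margins, whatever the degree of loss aversion. Finally, the exact condition for the full base-stock list-price structure is $\eta^--\eta^+\le A(1-\alpha)$ (Theorem 3). The first two results strengthen Theorem 1 of Chen et al. (2016), and the third corrects their Theorem 2.

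Section 2 describes the model, Section 3 states the results and Section 4 concludes. The proofs of the propositions and theorems are in the appendix.

## 2. The Model

We use the model of Chen et al. (2016). In each period $t=1,\dots,T$, the firm observes its inventory $x$ and the reference price $r\in\mathcal P=[\underline p,\overline p]$. It orders at unit cost $c$, with $c\le\underline p<\overline p$, receives the order at once, and sets a price $p\in\mathcal P$. Demand is $d(p,r)+\varepsilon_t$, where

$$d(p,r)=B-Ap+\eta(r-p),\qquad \eta(z)=\min\{\eta^+z,\eta^-z\},$$

with $A>0$ and $\eta^-\ge\eta^+\ge0$. The $\varepsilon_t$ are independent with mean zero. Demand is non-negative, that is, $\varepsilon_t\ge-\underline d$ with $\underline d=\min_{\mathcal P^2}d$. The next reference price is $q=\alpha r+\beta p$, where $0\le\alpha<1$ and $\beta=1-\alpha$. We write $\kappa=\eta^--\eta^+$.

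Shortages are backlogged, and ending inventory $I$ costs $h^0(I)$. The discount factor is $\gamma\in(0,1]$, and terminal inventory is valued at $c$ per unit. The function $h(I)=h^0(I)+(1-\gamma)cI$ is convex and tends to infinity as $|I|\to\infty$, and $H_t(y)=\mathbb Eh(y-\varepsilon_t)$ is finite.

Subtract $cx$ from the profit-to-go, measure prices and reference prices from $c$, and replace $B$ by $B-Ac$. We may then take $c=0$, so that $p\ge0$ is the profit margin and $B\ge A\overline p>0$. With $y$ denoting the expected ending inventory and $v_{T+1}=0$,

$$v_t(x,r)=\max_{y,\;p\in\mathcal P}\big\{p\,d(p,r)-H_t(y)+\gamma\mathbb Ev_{t+1}(y-\varepsilon_t,\alpha r+\beta p):\ y+d(p,r)\ge x\big\}. \tag{2}$$

A routine induction shows that $v_t$ is continuous, bounded above and nonincreasing in $x$, and that the maximum is attained. It is often convenient to choose $q$ instead of $p=(q-\alpha r)/\beta$. The feasible pairs $(r,q)$ form a convex sublattice $\mathcal F$ of $\mathbb R^2$, on which we write $R(r,q)=p\,d(p,r)$.

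We distinguish three policy structures, each more demanding than the one before.

- A *base-stock policy* brings inventory to $\max\{x,s_t(r)\}$ for some level $s_t(r)$.
- A *base-stock discount policy* also charges a list price $p_t(r)$ when $x\le s_t(r)$, and at most $p_t(r)$ otherwise.
- A *base-stock list-price policy* is a base-stock discount policy whose price is nonincreasing in $x$.

We call $(A,\eta^\pm,\alpha,\gamma)$ the *parameters*. An *instance* specifies the remaining data: $T$, $B$, $c$, $\mathcal P$, $h^0$ and the noise distributions.

## 3. Main results

We first determine how far the transformation of Chen et al. (2016) can reach. Let

$$K(\sigma)=A(1-\gamma\alpha^2)+\sigma(1-\gamma\alpha),\qquad S(\sigma)=\sqrt{K(\sigma)^2-\gamma\beta^2\sigma^2},$$

and consider the condition

$$(1-\gamma\alpha)(\eta^--\eta^+)\le S(\eta^-)+S(\eta^+). \tag{3}$$

A *pattern* is a finite sequence $\sigma=(\sigma_1,\dots,\sigma_n)$ with entries in $\{\eta^+,\eta^-\}$. It records which periods are gains and which are losses. The quadratic part of total revenue along a pattern is

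$$Q_\sigma(\rho;w)=\sum_{k=1}^n\gamma^{k-1}w_k[\sigma_k\rho_k-(A+\sigma_k)w_k],\qquad \rho_1=\rho,\quad\rho_{k+1}=\alpha\rho_k+\beta w_k .$$

**Proposition 1 (Range of the Quadratic Transformation).** *The following are equivalent.*

*(i) Condition (3) holds.*

*(ii) There is $\lambda\ge0$ such that, for both $\sigma=\eta^+$ and $\sigma=\eta^-$,*

$$f_\sigma(p,r):=p[\sigma r-(A+\sigma)p]-\lambda r^2+\gamma\lambda(\alpha r+\beta p)^2\le0\quad\text{on }\mathbb R^2.$$

*(iii) $Q_\sigma(0;w)\le0$ for every pattern $\sigma$ and every real vector $w$.*

Thus either a quadratic transformation makes the problem concave, or revenue is convex in some direction along some pattern. In the second case we can build inventory costs that make the firm's profit have two separate peaks.

**Theorem 1 (Exact Condition for Base-stock Policy).** *Fix the parameters. A base-stock policy is optimal in every instance if and only if (3) holds. If it holds, $v_t(x,r)-\lambda r^2$ is jointly concave for $\lambda$ as in Proposition 1. If it fails, no base-stock policy is optimal in some instance with linear holding and backlogging costs in which each $\varepsilon_t$ takes at most three values.*

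We compare (3) with the known conditions. Since $S(\sigma)\ge K(\sigma)-\sqrt\gamma\beta\sigma\ge A(1-\gamma\alpha)$, it holds whenever $\kappa\le2A$, and so under (1). For $\gamma=1$ it reduces to the weaker bound of Chen et al. (2016, inequality (4)):

$$m^--m^+\le\sqrt{1+2m^-}+\sqrt{1+2m^+},\qquad m^\pm=\eta^\pm/[A(1+\alpha)].$$

That bound is therefore sharp without discounting. It implies (3) for all $\gamma$, because lowering $\gamma$ lowers $f_\sigma$.

For $\gamma<1$ the converse fails. We have $S(\sigma)\ge\sigma\sqrt{(1-\gamma)(1-\gamma\alpha^2)}$, so (3) holds for *every* $A>0$ once

$$(1-\gamma\alpha)(\eta^--\eta^+)\le\sqrt{(1-\gamma)(1-\gamma\alpha^2)}\,(\eta^-+\eta^+).$$

For $\gamma=0.95$ and $\alpha=0.8$ this reads $\eta^-\le3.8\,\eta^+$. The earlier bound, in contrast, fails for small $A$ whenever $\eta^->\eta^+$.

The counterexamples in Theorem 1 use noise distributions that change over time. We show next that this is essential. The following assumption, in the spirit of Veinott (1965), says that the myopic safety stock remains attainable once it has been reached.

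**Assumption 1.** *There are minimizers $y_t^*$ of $H_t$ such that $y_t^*-\varepsilon_t\le y_{t+1}^*+\underline d$ almost surely for all $t<T$.*

It holds if the $y^*_t$ are nondecreasing, and in particular if the noise is identically distributed. It does not limit loss aversion. Consider the pricing problem without inventory:

$$V_t(r)=\max_{p\in\mathcal P}J_t(p,r),\qquad J_t(p,r)=p\,d(p,r)+\gamma V_{t+1}(\alpha r+\beta p),\qquad V_{T+1}=0.$$

When (3) fails, total revenue need not be concave in prices. A change of variables repairs this. The same substitution is familiar for quadratic programs with sign-constrained cross terms (see Kim and Kojima 2003).

**Proposition 2 (Concavity in Squared Margins).** *For all $\eta^-\ge\eta^+\ge0$ the following hold.*

*(a) Given $r_t$, the revenue $\sum_{k=t}^T\gamma^{k-t}p_kd(p_k,r_k)$ is strictly concave in $(p_t^2,\dots,p_T^2)$. Hence the optimal price path is unique, and $J_t(\cdot,r)$ strictly increases up to its maximizer $p_t^*(r)$ and strictly decreases after it.*

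*(b) The target reference price $q_t^*(r)=\alpha r+\beta p_t^*(r)$ is nondecreasing in $r$ and nonincreasing in $t$. Hence an optimal reference price path is nondecreasing up to some period and nonincreasing from then on.*

**Theorem 2 (Optimality under Arbitrary Loss Aversion).** *Under Assumption 1, for all $\eta^-\ge\eta^+\ge0$, a base-stock discount policy is optimal, with list price $p_t^*(r)$ and base-stock level*

$$s_t(r)=y_t^*+d(p_t^*(r),r).$$

*Moreover, every optimal price at every state $(x,r)$ is at most $p_t^*(r)$.*

The separation of safety stock from pricing below the base-stock level follows the idea of Güler et al. (2015). What is new is the behavior above that level, which we obtain without concavity of the revenue or the profit-to-go in the original variables.

Theorem 2 does not claim that the discount deepens with inventory. That property can fail even under (1), contrary to Theorem 2 of Chen et al. (2016).

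**Example 1.** Let $T=2$, $\gamma=1$, $\alpha=c=0$, $A=1$, $B=10$, $\eta^+=0$, $\eta^-=2$, $\mathcal P=[0,1]$, $h(I)=12|I|$ and $\varepsilon_t=0$. Condition (1) holds. Start from $r=1$ and $x=17+\xi$ with $\xi\in[0,1]$.

Every plan has demands $d_1=10-p_1$ and $d_2\le10-3p_2+2p_1$. Its inventory cost is at least $12(x-d_1)+2\xi(x-d_1-d_2)$. Its profit is therefore at most

$$(p_1+12+2\xi)(10-p_1)+(p_2+2\xi)(10-3p_2+2p_1)-(12+2\xi)x .$$

This quadratic is strictly concave. Its gradient at $(\xi,1)$ is $(0,4-4\xi)$, so $(\xi,1)$ is its unique maximizer on $\mathcal P^2$. Charging these prices and never ordering attains the bound. The unique optimal first price is thus $x-17$, which *increases* with inventory on $[17,18]$.

The reason is that a discount today makes tomorrow's regular price look like a loss. With enough loss aversion, a deeper discount lowers total sales. The next theorem locates the threshold.

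**Theorem 3 (Exact Condition for List-price Policy).** *Fix the parameters. A base-stock list-price policy is optimal in every instance if and only if*

$$\eta^--\eta^+\le A(1-\alpha). \tag{4}$$

*If (4) fails, there is a three-period instance with deterministic demand, a reference price $r$ and inventory levels $x'<x''$ such that every optimal first price at $(x'',r)$ exceeds every optimal first price at $(x',r)$.*

The argument of Chen et al. (2016) checks a sign condition on the sum of the two linear pieces of the inventory constraint. Our proof needs the condition for each piece, which accounts for the factor of two between (1) and (4). Deterministic demand satisfies Assumption 1, so Theorem 3 also shows that "discount" cannot be replaced by "list-price" in Theorem 2.

Chen et al. (2016) leave open whether the list price increases with the reference price. It need not, even under (4).

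**Example 2.** Let $T=2$, $\gamma=1$, $\alpha=1/2$, $c=0$, $A=1$, $B=18$, $\eta^+=0$, $\eta^-=1/4$, $\mathcal P=[7,10]$ and $\varepsilon_t=0$. For $q\in[8,9]$ the optimal last price is $q$, so $V_2(q)=q(18-q)$. Where $p>r$ and $(p+r)/2\in(8,9)$, we get $\partial J_1/\partial p=27-3p-r/4$. By Proposition 2 and Theorem 2, the list price is $9-r/12$ for $r\in[7.7,8.3]$, and it is strictly decreasing there.

## 4. Concluding Remarks

Ordering and pricing tolerate different amounts of loss aversion. The full base-stock list-price structure is guaranteed exactly under (4), and the base-stock structure exactly under (3). With identically distributed noise, a base-stock discount policy is optimal without either condition.

The base-stock part of Theorem 2 extends to nonlinear demand. With prices measured from cost, let $d$ be continuous and concave on $[0,\overline p]^2$ and nondecreasing in $r$, with $d(0,0)\ge0$. Then $d$ is an infimum of affine functions $b+ap+er$ with $b,e\ge0$. For each of these, $p_k(b+ap_k+er_k)$ is concave in the squared margins by (5) below. Hence $J_t(\cdot,r)$ is quasi-concave. The first two steps in the proof of Theorem 2 use only this fact, continuity of $d$ and Assumption 1. Under that assumption a base-stock policy is therefore optimal for this whole class, without the concave revenue required by Güler et al. (2015).

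We have not treated the infinite horizon. We also leave open when a base-stock discount policy is optimal if (3) holds but both (4) and Assumption 1 fail.

## Appendix: Proofs

We use twice that *$R$ is supermodular on $\mathcal F$*. Indeed, $p(B-Ap)$ is a concave function of $q-\alpha r$, and $\beta^2p\,\eta(r-p)=(q-\alpha r)\eta(r-q)$. For a smooth, concave, nondecreasing $\eta$, the last expression has mixed derivative $(1+\alpha)\eta'-(q-\alpha r)\eta''\ge0$ on $\mathcal F$. Our $\eta$ is a limit of such functions, and the rectangle spanned by two unordered points of $\mathcal F$ lies in $\mathcal F$. This proves the claim.

### Proof of Proposition 1

With $z=r-p$,

$$-f_\sigma=[A+(1-\gamma)\lambda]p^2+[2\lambda(1-\gamma\alpha)-\sigma]pz+\lambda(1-\gamma\alpha^2)z^2 .$$

For $\lambda\ge0$ this form is non-negative if and only if its discriminant is non-positive. Since $(1-\gamma\alpha)^2-(1-\gamma)(1-\gamma\alpha^2)=\gamma\beta^2$, that condition reads $4\gamma\beta^2\lambda^2-4K(\sigma)\lambda+\sigma^2\le0$. Equivalently,

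$$2\gamma\beta^2\lambda\in[K(\sigma)-S(\sigma),\,K(\sigma)+S(\sigma)]\subset[0,\infty).$$

The intervals for $\eta^+$ and $\eta^-$ meet exactly when (3) holds. So (i) and (ii) are equivalent.

If (ii) holds, then $Q_\sigma(0;w)\le\sum_k\gamma^{k-1}(\lambda\rho_k^2-\gamma\lambda\rho_{k+1}^2)\le0$, which is (iii).

For the converse we use the available-storage construction of Willems (1972). Let $\Lambda(\rho)\in[0,\infty]$ be the supremum of $Q_\sigma(\rho;w)$ over all $w$ and all patterns, including the empty one. Prefixing one period gives

$$\Lambda(r)\ge p[\sigma r-(A+\sigma)p]+\gamma\Lambda(\alpha r+\beta p),\qquad\sigma\in\{\eta^+,\eta^-\}.$$

By (iii), $\Lambda(0)=0$, so taking $r=0$ and $p=1$ shows that $\Lambda(\beta)<\infty$. By homogeneity, $\Lambda(\rho)=\lambda\rho^2$ for a finite $\lambda\ge0$. The displayed inequality is then (ii). □

### Proof of Theorem 1

*Sufficiency.* We follow Chen et al. (2016), with $\lambda$ from Proposition 1. Since $p\ge0$, the function

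$$\pi(r,q)=R(r,q)-\lambda r^2+\gamma\lambda q^2=Bp+\min\{f_{\eta^+}(p,r),f_{\eta^-}(p,r)\}$$

is concave on $\mathcal F$. The function $\hat v_t=v_t-\lambda r^2$ satisfies

$$\hat v_t(x,r)=\max_{y,q}\{\pi(r,q)-H_t(y)+\gamma\mathbb E\hat v_{t+1}(y-\varepsilon_t,q):\ (r,q)\in\mathcal F,\ y+d(p,r)\ge x\}.$$

Because $d$ and $\hat v_{T+1}$ are concave, every $\hat v_t$ is concave by induction.

Drop the constraint $y+d\ge x$, take a maximizer of this relaxed problem, and let $s_t(r)$ be its value of $y+d$. This maximizer is optimal for $x\le s_t(r)$. For $x>s_t(r)$, move any optimal decision along the segment toward the relaxed maximizer until $y+d=x$. The objective does not decrease, so ordering nothing is optimal.

*Necessity.* Suppose (3) fails. By Proposition 1 there is a pattern with $Q_\sigma(0;w)>0$ for some $w$. Take a shortest one. It has length $n\ge2$. We may take its first entry to be $\eta^+$, since that entry contributes only $-(A+\sigma_1)w_1^2$. Let $T=n+1$, and index the entries of $\sigma$ and $w$ by $2,\dots,T$.

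Set $c=0$, $\mathcal P=[0,1]$, $r_1=1$ and $B=3(A+\eta^-)/\beta$, so that $\underline d\ge2(A+\eta^-)$. Write $d_t=d(p_t,r_t)$ and $\overline d=\max_{\mathcal P^2}d$.

**Step 1: a pricing problem with separated maximizers.** Choose $p_1^0=1$ and $p^0_2,\dots,p_T^0\in(0,1)$ with $p_t^0<r_t^0$ if $\sigma_t=\eta^+$ and $p_t^0>r_t^0$ if $\sigma_t=\eta^-$. This is possible because $r_2^0=1$ and $r_t^0\in(0,1)$ for $t\ge3$. Define $\mu_T,\dots,\mu_3$ recursively by

$$(A+\sigma_t)(p_t^0+\mu_t)=d_t^0+\sum_{k>t}\gamma^{k-t}\beta\alpha^{k-t-1}\sigma_k(p_k^0+\mu_k).$$

By backward induction $p_t^0+\mu_t\ge2$, so $\mu_t>0$.

Let $U(r)$ be the maximum of $\sum_{t\ge3}\gamma^{t-3}(p_t+\mu_t)d_t$ over $p_3,\dots,p_T\in\mathcal P$, given $r_3=r$. At $r=r_3^0$, replacing $\eta(r_t-p_t)$ by $\sigma_t(r_t-p_t)$ gives a quadratic upper bound on this sum that is tight at $p^0$. The bound is concave because $n$ is minimal, and it is stationary at $p^0$ by the choice of the $\mu_t$. Hence $p^0$ attains $U(r_3^0)$.

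Put $\psi(p)=p\,d(p,1)+\gamma U(\alpha+\beta p)$. This function is continuous and strictly increasing on $[0,1]$. For small $|\tau|$, the prices $p_t^0+\tau w_t$, $t\ge2$, are feasible and have the same gains and losses as $p^0$. Along them, $p_2d_2+\sum_{t\ge3}\gamma^{t-2}(p_t+\mu_t)d_t$ is a quadratic in $\tau$ with leading coefficient $Q_\sigma(0;w)>0$. So for small $\tau\ne0$,

$$\psi(p_2^0+\tau w_2)+\psi(p_2^0-\tau w_2)>2\psi(p_2^0),$$

and $\psi$ is not concave. Its concave envelope therefore has an affine piece that touches $\psi$ at two points $a<b$ and lies strictly above $\psi$ between them. This piece has positive slope, and $d(\cdot,1)$ is affine and decreasing. Hence for some $\mu_2>0$, the function $\psi+\mu_2d(\cdot,1)$ is maximized at $a$ and $b$ but at no point of $(a,b)$.

For $\mu_1\in[0,1)$ let $L_{\mu_1}(p)=\sum_{t=1}^T\gamma^{t-1}(p_t+\mu_t)d_t$. The bound on $\underline d$ makes this strictly increasing in $p_1$. Its maximum is thus $L^*+\mu_1d(1,1)$, where $L^*=\max L_0$. Every maximizer has $p_1=1$ and $p_2\notin(a,b)$, and both $p_2=a$ and $p_2=b$ occur.

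**Step 2: a deterministic problem with time-dependent costs.** Let $Y=T\overline d$, $M=Y+\overline d$ and $\mu_{T+1}=0$. Define the convex functions

$$\overline H_t(y)=(\mu_t-\gamma\mu_{t+1})y+\mathbf 1_{\{t=2\}}|y-Y|+k_t(y-M)^+ .$$

Choose the $k_t>0$ so that all $\overline H_t$ have the same slope $k>0$ on $(M,\infty)$.

A *plan* consists of a first post-order inventory level $s$, prices, and orders $o_2,\dots,o_T\ge0$. Its inventories are $\bar y_1=s-d_1$ and $\bar y_t=\bar y_{t-1}+o_t-d_t$. Summation by parts shows that its value $\sum_t\gamma^{t-1}[p_td_t-\overline H_t(\bar y_t)]$ equals

$$L_{\mu_1}(p)-\mu_1s-\sum_{t\ge2}\gamma^{t-1}\mu_to_t-\gamma|\bar y_2-Y|-\sum_t\gamma^{t-1}k_t(\bar y_t-M)^+ .$$

Let $\overline G(s)$ be the supremum of this value given $s$. Let $s_1<s_2<s_3$ be the values of $Y+d(1,1)+d(p,1)$ at $p=b$, $(a+b)/2$ and $a$. For all $s$,

$$\overline G(s)\le L^*+\mu_1[d(1,1)-s].$$

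Equality holds at $s_1$ and $s_3$. There, the maximizers from Step 1 with no further orders give $\bar y_2=Y$ and all $\bar y_t\in[0,M]$.

At $s_2$ we have $\overline G(s_2)\le L^*-g+\mu_1(\overline d-s_2)$, where

$$g=\min_{p\in\mathcal P^T}\big\{L^*-L_0(p)+\gamma\min\{1,\mu_2\}\,|s_2-Y-d_1-d_2|\big\}.$$

By Step 1 and compactness $g>0$, and $g$ does not depend on $\mu_1$. Fixing a small $\mu_1>0$, we obtain

$$\overline G(s_1)>\sup_{s\ge s_2}\overline G(s)\qquad\text{and}\qquad\overline G(s_3)>\overline G(s_2).\tag{$*$}$$

**Step 3: an instance of the model.** For large $N$ let $h(I)=kI+N(-I)^+$. Let $\varepsilon_t=M$ with probability $k_t/N$, and in addition let $\varepsilon_2=Y$ with probability $2/N$. Otherwise let $\varepsilon_t=-e_t$, where $e_t=O(1/N)$ is positive and makes the mean zero. For large $N$, demand is non-negative and $h$ is admissible. Moreover,

$$H_t(y)\ge ky+k_t(M-y)^++2\cdot\mathbf 1_{\{t=2\}}(Y-y)^+,$$

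with equality for $y\ge0$. The right side has the same kinks and final slope as $\overline H_t$, so it equals $\overline H_t$ plus a constant. We drop these constants.

Let $G(s)$ be the optimal expected profit given the first post-order level $s$. On each sample path, the prices and orders of any policy form a plan with $\bar y_t=y_t+\sum_{j<t}\varepsilon_j$. The $\overline H_t$ are Lipschitz and $\mathbb E|\varepsilon_j|=O(1/N)$. Hence $G(s)\le\overline G(s)+O(1/N)$ uniformly in $s$.

Conversely, at $s_1$ or $s_3$, use the prices of the optimal plan and choose $y_t=\max\{\bar y_t,x_t-d_t\}$, where $x_t$ is the starting inventory. Then $0\le\bar y_t\le y_t\le\bar y_t+\sum_{j<t}e_j$. So $G(s_i)\ge\overline G(s_i)-O(1/N)$ for $i=1,3$.

Therefore $(*)$ holds for $G$ when $N$ is large. Its second inequality says that the firm must order at $x=s_2$, so a base-stock level would have to exceed $s_2$. Its first inequality says that at $x=s_1$ the firm must stay below $s_2$. No base-stock policy is optimal. □

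### Proof of Proposition 2

(a) Put $u_k=p_k^2$. Since prices are non-negative,

$$p_kr_k=\alpha^{k-t}r_t\sqrt{u_k}+\beta\sum_{j=t}^{k-1}\alpha^{k-1-j}\sqrt{u_ju_k}. \tag{5}$$

This is concave in $u$, because geometric means are concave. Hence

$$p_kd(p_k,r_k)=B\sqrt{u_k}-Au_k+\min_{\sigma\in\{\eta^+,\eta^-\}}\sigma(p_kr_k-u_k)$$

is concave. As $B>0$, the discounted sum is strictly concave on the box $[\underline p^2,\overline p^2]^{T-t+1}$. Maximizing over $u_{t+1},\dots,u_T$ shows that $J_t(\sqrt{u_t},r)$ is strictly concave in $u_t$, which gives (a).

(b) We use the following standard result (Topkis 1998, Sections 2.7 and 2.8). If a function is supermodular in the decision and the parameters on a sublattice, then its maximum is supermodular in the parameters, and a unique maximizer is nondecreasing in them. Since $R$ is supermodular, $q_t^*$ is nondecreasing in $r$, as in Popescu and Wu (2007).

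The difference $V_T-V_{T+1}=V_T$ is nondecreasing. Suppose $V_{t+1}-V_{t+2}$ is nondecreasing. Then $R(r,q)+\gamma V_{k+1}(q)$ is supermodular in $(-k,r,q)$ for $k\in\{t,t+1\}$. So $V_t-V_{t+1}$ is nondecreasing and $q_t^*\ge q_{t+1}^*$, which completes the induction.

Finally, if $r_{k+1}\le r_k$ on an optimal path, then $r_{k+2}=q^*_{k+1}(r_{k+1})\le q_k^*(r_k)=r_{k+1}$. □

### Proof of Theorem 2

**Step 1: inventory at most $s_t(r)$.** Let $C_t=\sum_{k\ge t}\gamma^{k-t}H_k(y_k^*)$. Clearly $v_t(x,r)\le V_t(r)-C_t$, and each decision $(y,p)$ in (2) has value at most $J_t(p,r)-C_t$.

We claim that $v_t(x,r)=V_t(r)-C_t$ for $x\le s_t(r)$. Suppose this holds for period $t+1$, or that $t=T$. By Assumption 1, $y_t^*-\varepsilon_t\le s_{t+1}(q)$ for all $q$ when $t<T$. So in either case, for every price $p$, the decision $(y_t^*,p)$ has value exactly $J_t(p,r)-C_t$. For $x\le s_t(r)$ the decision $(y_t^*,p_t^*(r))$ is feasible. It is therefore optimal, and the claim follows by induction.

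**Step 2: inventory above $s_t(r)$.** Let $x>s_t(r)$ and let $(y,p)$ be feasible. We find a decision that orders nothing and is at least as good.

If $x-d(p,r)\ge y_t^*$, lower $y$ to $x-d(p,r)$. This does not raise $H_t$ and does not lower $v_{t+1}$.

Otherwise $d(p,r)>x-y_t^*>d(p_t^*(r),r)$. Some $p'$ between $p$ and $p_t^*(r)$ then has $d(p',r)=x-y_t^*$. The decision $(y_t^*,p')$ orders nothing and has value $J_t(p',r)-C_t$. By Proposition 2(a), this is at least $J_t(p,r)-C_t$. So the base-stock policy is optimal.

**Step 3: the price bound.** Fix $t$ and $(x,r)$. Describe a price path by its feasible reference price path $\mathbf r=(r_t,\dots,r_{T+1})$ with $r_t=r$. These paths form a lattice. Let $\Pi(\mathbf r)$ be the discounted revenue, and let $D_k(\mathbf r)$ be the total expected demand in periods $t,\dots,k$. The function $\Pi$ is supermodular. So is $D_k$, because

$$\beta\,d(p_j,r_j)=\beta B-A(r_{j+1}-\alpha r_j)+\eta(r_j-r_{j+1})$$

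and $\eta$ is concave. Let $\mathbf r^*$ be the unique maximizer of $\Pi$.

We first show that

$$D_k(\mathbf r)\le D_k(\mathbf r^*)\quad\text{whenever }\mathbf r\ge\mathbf r^*. \tag{6}$$

By Proposition 2(b), there is a *nonincreasing* sequence $\sigma_j\in\{\eta^-,\eta^+\}$ with $\eta(r_j^*-r_{j+1}^*)=\sigma_j(r_j^*-r^*_{j+1})$. Replacing $\eta(z)$ by $\sigma_jz$ in period $j$ gives an affine upper bound on $\beta D_k$ that is tight at $\mathbf r^*$. In this bound, $r_j$ has coefficient $\sigma_j-\sigma_{j-1}-\beta A<0$ for $t<j\le k$, and $r_{k+1}$ has coefficient $-(A+\sigma_k)<0$. This proves (6).

Now take any optimal policy, with random path $\mathbf r$ and decisions $y_k$. Define a second policy that follows $\mathbf r'=\mathbf r\wedge\mathbf r^*$ and chooses $y_k'=\max\{y_k^*,x_k'-d_k'\}$. Here $x'_k$ and $d'_k$ are its own starting inventory and expected demand. This policy is feasible and non-anticipating. By supermodularity and (6), on every sample path,

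$$D_k(\mathbf r')-D_k(\mathbf r)\ge D_k(\mathbf r^*)-D_k(\mathbf r\vee\mathbf r^*)\ge0,$$

$$\Pi(\mathbf r')-\Pi(\mathbf r)\ge\Pi(\mathbf r^*)-\Pi(\mathbf r\vee\mathbf r^*)\ge0.$$

The last inequality is strict unless $\mathbf r\le\mathbf r^*$.

By Assumption 1, $y_j'=y_j^*$ implies $y'_{j+1}=y_{j+1}^*$. So for each $k$, either $y_k'=y_k^*$, or the second policy has ordered nothing in periods $t,\dots,k$ and

$$y_k^*<y_k'=x-D_k(\mathbf r')-\sum_{j=t}^{k-1}\varepsilon_j\le x-D_k(\mathbf r)-\sum_{j=t}^{k-1}\varepsilon_j\le y_k .$$

In both cases $H_k(y_k')\le H_k(y_k)$. Optimality of the first policy thus forces $\mathbf r\le\mathbf r^*$ almost surely. In particular, its price in period $t$ is at most $p_t^*(r)$. □

### Proof of Theorem 3

*Sufficiency.* Condition (4) implies (3), so the functions $\pi$ and $\hat v_t$ in the proof of Theorem 1 are concave. We use the coordinates of Chen et al. (2016):

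$$\theta=(A+\eta^+)/\beta,\qquad X=\theta r-x,\qquad Y=\theta q-y.$$

Put $W_t(X,r)=\hat v_t(\theta r-X,r)$. Then $W_t(X,r)$ is the maximum over $(q,Y)$ of

$$F(r,q,Y)=\pi(r,q)-H_t(\theta q-Y)+\gamma\mathbb EW_{t+1}(Y+\varepsilon_t,q)$$

subject to $(r,q)\in\mathcal F$ and

$$\Gamma(r,q,Y):=Y+Ar+(\kappa/\beta)(q-r)^+-B\le X .$$

The function $\Gamma$ is convex and submodular, and (4) makes it nondecreasing. Suppose $W_{t+1}$ is supermodular, as $W_{T+1}$ is. Then $F$ is concave and supermodular.

We adapt the interpolation argument of Chen et al. (2013). Take $X<X'$ and $r\le r'$. Let $a=(r,q_a,Y_a)$ be optimal at $(X',r)$, and let $b=(r',q_b,Y_b)$ be optimal at $(X,r')$. Since $\Gamma(a\wedge b)\le\Gamma(b)\le X$, there is $\tau\in(0,1]$ with $(1-\tau)X'+\tau\Gamma(a\wedge b)=X$. Define

$$a_\tau=(1-\tau)a+\tau(a\wedge b),\qquad b_\tau=(1-\tau)b+\tau(a\vee b).$$

Convexity gives $\Gamma(a_\tau)\le X$. Convexity and submodularity give

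$$\Gamma(b_\tau)\le(1-\tau)X+\tau[X+X'-\Gamma(a\wedge b)]=X'.$$

So $a_\tau$ is feasible at $(X,r)$ and $b_\tau$ is feasible at $(X',r')$. Concavity and supermodularity give $F(a_\tau)+F(b_\tau)\ge F(a)+F(b)$. Hence $W_t$ is supermodular, which completes the induction.

Now take $r=r'$, and let $q_a$ and $q_b$ be the smallest optimal targets. The same inequality shows that $a_\tau$ is optimal at $(X,r)$. If $q_a<q_b$, then $a_\tau$ has target $q_a$, contradicting the choice of $q_b$. So the smallest optimal price is nonincreasing in $x$.

It remains to match this price with the ordering rule. Define $s_t(r)$ from a relaxed maximizer $(y^\circ,p^\circ)$ with the smallest price. For $x\le s_t(r)$, this decision is optimal and has the smallest optimal price. For $x>s_t(r)$, let $(y,p)$ be optimal with the smallest price, so that $p\le p^\circ$. If it places an order, concavity makes it a relaxed maximizer, and so $p=p^\circ$. Then $x-d(p,r)$ lies between $y^\circ$ and $y$, and ordering nothing at price $p$ is optimal too. Thus a base-stock list-price policy is optimal.

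*Necessity.* Let $\kappa>\beta A$. Put $\sigma_1=\eta^+$ and $\sigma_2=\eta^-$. For $\sigma_3\in(\eta^+,\eta^-]$, define $m_1,m_2,m_3>0$ by

$$\begin{aligned}(A+\sigma_3)m_3&=1,\\ (A+\sigma_2)m_2&=1+\gamma\beta\sigma_3m_3,\\ (A+\sigma_1)m_1&=1+\gamma\beta(\sigma_2m_2+\gamma\alpha\sigma_3m_3).\end{aligned}\tag{7}$$

At $\sigma_3=\eta^-$, with $\bar a=A+\eta^-$, we have $m_2>m_3$, $m_1\ge1/\bar a$ and

$$\bar a\,[(m_1-m_2)-\gamma(m_2-m_3)]=\kappa m_1-\gamma^2\beta^2A\eta^-/\bar a^2\ge(\kappa-\beta A)/\bar a>0.$$

By continuity, we can fix $\sigma_3\in(\eta^+,\eta^-)$ with $m_1-m_2>\gamma(m_2-m_3)>0$. Choose $m_0\in(0,m_3)$ close to $m_3$, and put $\mu_t=m_t-m_0>0$ and $\mu_4=0$. The numbers $g_t=\mu_t-\gamma\mu_{t+1}$ then satisfy $g_1>g_2>g_3>0$.

For large $N$, take $T=3$, $c=0$, $\varepsilon_t=0$, $B=N(1+Am_0)$, $r_1=Nm_0$ and $\mathcal P=[Nm_0-2,Nm_0+2]$. Let $h=N\hat h$, where $\hat h$ is continuous, $\hat h(0)=0$, and $\hat h$ has slopes $-1$, $(g_2+g_3)/2$ and $g_1$ on $(-\infty,0)$, $(0,N)$ and $(N,\infty)$.

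Let $\phi_t(y)$ be $\hat h(y)-g_ty$ minus its minimum value. Then $\phi_1=0$ on $[N,\infty)$ and $\phi_2(N)=\phi_3(0)=0$. For some $\omega>0$ independent of $N$, we also have $\phi_2(y)\ge\omega|y-N|$ and $\phi_3(y)\ge\omega|y|$.

Write $p_t=Nm_0+u_t$, $r_t=Nm_0+\rho_t$ and $z_t=\rho_t-u_t$. Demand is $N+e_t$, where

$$e_t=-Au_t+\sigma_tz_t-\Delta_t,\qquad\Delta_t=\sigma_tz_t-\eta(z_t)\ge0.$$

Let $o_t\ge0$ be the orders. Summation by parts shows that profit divided by $N$ is

$$\text{const}+\sum_t\gamma^{t-1}[u_t+m_te_t-\mu_to_t-\phi_t(y_t)]+O(1/N).$$

The constant depends on $x$ and $N$ but not on the decisions, and the error term is uniform. By (7), the terms linear in $u$ cancel. What remains is

$$\text{const}-\sum_t\gamma^{t-1}[m_t\Delta_t+\mu_to_t+\phi_t(y_t)]+O(1/N). \tag{8}$$

Let $x=3N+(\kappa-\beta A)\xi$ with $\xi\in\{-1,0\}$. The plan $u=(\xi,-\alpha\xi,0)$ with no orders has $z=(-\xi,\xi,0)$, $y_1\ge N$, $y_2=N$ and $y_3=0$. It makes the sum in (8) zero. Hence, in every optimal plan, all $\Delta_t$, all $o_t$, $y_2-N$ and $y_3$ are $O(1/N)$.

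Since $\sigma_3$ lies strictly between $\eta^+$ and $\eta^-$, it follows that $z_3=O(1/N)$. Also $e_3=y_2-N+o_3-y_3=O(1/N)$. Thus $u_3$ and $\rho_3=\beta(\alpha u_1+u_2)$ are $O(1/N)$. Substituting $u_2=-\alpha u_1+O(1/N)$ gives

$$e_1+e_2=(\kappa-\beta A)u_1+O(1/N).$$

On the other hand,

$$e_1+e_2=x+o_1+o_2-2N-y_2=(\kappa-\beta A)\xi+O(1/N).$$

So $u_1=\xi+O(1/N)$. For large $N$, every optimal first price at $x''=3N$ exceeds every optimal first price at $x'=3N-(\kappa-\beta A)$. □

## References

Chen, X., P. Hu, S. He. 2013. Preservation of supermodularity in parametric optimization problems with nonlattice structures. *Operations Research* **61**(5) 1166–1173.

Chen, X., P. Hu, S. Shum, Y. Zhang. 2016. Dynamic stochastic inventory management with reference price effects. *Operations Research* **64**(6) 1529–1536.

Federgruen, A., A. Heching. 1999. Combined pricing and inventory control under uncertainty. *Operations Research* **47**(3) 454–475.

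Gimpl-Heersink, L. 2008. Joint pricing and inventory control under reference price effects. Ph.D. thesis, Vienna University of Economics and Business Administration.

Güler, M. G., T. Bilgiç, R. Güllü. 2015. Joint pricing and inventory control for additive demand models with reference effects. *Annals of Operations Research* **226** 255–276.

Kim, S., M. Kojima. 2003. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Computational Optimization and Applications* **26**(2) 143–154.

Popescu, I., Y. Wu. 2007. Dynamic pricing strategies with reference effects. *Operations Research* **55**(3) 413–429.

Topkis, D. M. 1998. *Supermodularity and Complementarity*. Princeton University Press, Princeton, NJ.

Veinott, A. F., Jr. 1965. Optimal policy for a multi-product, dynamic, nonstationary inventory problem. *Management Science* **12**(3) 206–222.

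Willems, J. C. 1972. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis* **45**(5) 321–351.
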